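# ACCURACY OF GENERIC APPROXIMATIONS OF CONVEX STOCHASTIC PROGRAMS: THE CRITICAL DIMENSIONS THREE AND FIVE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generic consistency theorems deduce the convergence of approximate stochastic programs from the convergence of scalar integrals. We ask how much accuracy survives this deduction. We consider bounded convex Lipschitz integrands on a compact convex subset of $\mathbb R^p$, and a random probability that integrates each fixed bounded function with root mean square error at most $\delta$ times its $L^2$ norm. For fixed $p$, the worst expected uniform error of the objective function has order $\delta$ if $p\le2$, $\delta\log(1/\delta)$ if $p=3$, and $\delta^{4/(p+1)}$ if $p\ge4$. The worst expected excess cost of the minimizers has order $\delta$ if $p\le5$ and $\delta^{4/(p-1)}$ if $p\ge6$. All these orders are attained by pairwise independent samples. For the same integrands, we also show that the scalar strong law for square integrable functions implies epi-convergence for all signed approximating measures if and only if $p\le2$.

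**Key words.** stochastic programming, epigraphical convergence, rates of convergence, transition probabilities, pairwise independence, signed measures

**AMS subject classifications.** 90C15, 90C25, 60F15, 65C05

## 1. Introduction

Consider the stochastic program

$$\min_{\theta\in\Theta}F(\theta),\qquad F(\theta)=\int_{\mathbf Y}g(y,\theta)\,\mathbb P(dy),\tag{1.1}$$

where $\Theta\subset\mathbb R^p$. Sampling, resampling, and randomized quadrature all replace it by

$$\min_{\theta\in\Theta}\hat F(\theta),\qquad \hat F(\theta)=\int_{\mathbf Y}g(y,\theta)\,\hat{\mathbb P}(\xi,dy),\tag{1.2}$$

where $\hat{\mathbb P}$ is a transition probability and $\xi$ carries the randomness of the method. Hess and Seri [7] treat such methods together. Their argument turns limit theorems for scalar integrals into epi-convergence, regardless of the dimension and of the way in which $\hat{\mathbb P}$ was produced. In particular it covers samples that are only pairwise independent.

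A method usually comes with an error bound for scalar integrals as well. *What does that bound alone imply about (1.2)?* We answer this question for bounded convex Lipschitz integrands on a compact convex set. If the scalar root mean square error is at most $\delta$ times the $L^2(\mathbb P)$ norm, the worst expected errors are as follows, up to constants depending on $p$.

| | $p\le2$ | $p=3$ | $p=4,5$ | $p\ge6$ |
|---|---|---|---|---|
| Uniform error of $\hat F$ | $\delta$ | $\delta\log(1/\delta)$ | $\delta^{4/(p+1)}$ | $\delta^{4/(p+1)}$ |
| Excess cost of a minimizer of $\hat F$ | $\delta$ | $\delta$ | $\delta$ | $\delta^{4/(p-1)}$ |

Every entry is attained by pairwise independent samples, for which $\delta=n^{-1/2}$. For the first row, the integrand can be that of least absolute deviation regression. The last entry of the second row is attained by the standard affine generator of pairwise independent points, and also by a linearly scrambled net, with an integrand depending on $n$.

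A related question is suggested by [7, Remark B.1], which observes that some approximations are signed measures. Does the passage from scalar laws to epi-convergence survive the loss of positivity? For our integrands, and for scalar laws valid on $L^2(\mathbb P)$, it does exactly when $p\le2$.

Earlier results are mostly of two kinds. Those valid for general approximations are qualitative. Besides [7], see [5] for varying measures and integrands, and [13, 17] for scrambled nets. Sharp quantitative results concern independent samples. For these the uniform error has order $n^{-1/2}$ in every fixed dimension (see, e.g., [3]). The sample size needed for an excess cost $\varepsilon$ is $p/\varepsilon+1/\varepsilon^2$ up to logarithms, by Feldman [6] and Carmon, Livni, and Yehudayoff [2]. Under pairwise independence, our results replace this by $\varepsilon^{-\max\{2,(p-1)/2\}}$, so that the dimension enters the exponent.

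When only second moments are available, the best general tool we know is classical chaining [9, Chapter 11]. For both rows it gives $\delta\log(1/\delta)$ if $p=2$ and $\delta^{2/p}$ if $p\ge3$. Our bounds are smaller for every $p\ge2$ and cannot be improved. We know of no earlier determination of these rates or critical dimensions.

The proofs borrow several ideas. The nets for the first upper bound adapt the polytope approximations of Dudley [4] and Bronshtein and Ivanov [1]. The matching lower bound uses the Plancherel formula for the Radon transform and Krivine's rounding [8]. For minimizers, we start from the Bregman decomposition of [2], and the lower bound adapts the spherical caps of [6]. In place of the concentration argument of [2], we prove an energy estimate in coordinates given by a self-concordant barrier. The positive result for signed measures uses the randomization of Marcinkiewicz and Zygmund [11].

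Section 2 describes the framework, section 3 states the results, and section 4 applies them to two sampling methods. Section 5 contains the proofs. The external results they need are stated in Appendix A.

## 2. Approximation methods of given accuracy

Let $\mathbb P$ be a probability on a measurable space $\mathbf Y$. We write $Qf=\int f\,dQ$ for a measure $Q$, and $\|f\|_2=(\mathbb Pf^2)^{1/2}$. Covariances of functions on $\mathbf Y$ are taken under $\mathbb P$.

Let $(\Xi,\mathcal X,\mu)$ be a probability space, with expectation $\mathbb E$, and let $\hat{\mathbb P}$ be a transition probability from $\Xi$ to $\mathbf Y$. We suppress $\xi$ from the notation. We say that $\hat{\mathbb P}$ has *accuracy* $\delta$ if

$$\mathbb E(\hat{\mathbb P}f-\mathbb Pf)^2\le\delta^2\|f\|_2^2\qquad\text{for every bounded measurable }f.\tag{2.1}$$

*Example* 2.1. A sample $Y_1,\dots,Y_n$ is *pairwise i.i.d.* if its members have law $\mathbb P$ and any two of them are independent. Its empirical measure $n^{-1}\sum_i\delta_{Y_i}$ has accuracy $n^{-1/2}$.

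*Example* 2.2. Draw $n$ points with replacement from such a sample. Conditioning on the original sample shows that the bootstrap empirical measure has accuracy $(2/n)^{1/2}$.

*Example* 2.3. A $(t,m,s)$-net with $n$ points, under nested uniform scrambling, has accuracy $(\Gamma/n)^{1/2}$ for Lebesgue measure on $[0,1]^s$. The constant $\Gamma$ depends only on $t$, $s$, and the base [16].

## 3. Main results

Let $B$ be the closed Euclidean unit ball of $\mathbb R^p$. The letters $c$ and $C$ denote positive constants that depend only on $p$ and may change from line to line. We use two assumptions.

**(H1)** $\Theta$ is a nonempty compact convex subset of $B$. The function $g:\mathbf Y\times\mathbb R^p\to\mathbb R$ is measurable in $y$, convex and 1-Lipschitz in $\theta$, and satisfies $|g(y,0)|\le1$.

**(H2)** The transition probability $\hat{\mathbb P}$ has accuracy $\delta$, where $0<\delta\le1/2$.

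The first result concerns the uniform error $U=\max_\Theta|\hat F-F|$. Under (H1), the Hausdorff distance between the epigraphs of $F$ and $\hat F$ over $\Theta$ lies between $U/\sqrt2$ and $U$. Thus $U$ also measures the speed of epi-convergence. Put

$$\omega_p(\delta)=\begin{cases}\delta,&p\le2,\\ \delta\log(1/\delta),&p=3,\\ \delta^{4/(p+1)},&p\ge4.\end{cases}$$

The extremal example is the following *least absolute deviation problem*. Let $R=1+\sqrt p$ and $\Theta=B$, and let $\mathbb P$ be uniform on $\mathbf Y=[0,1]^{p-1}\times[-R,R]$. For $y=(u,b)$, write $\bar u=(1,u)$ and set

$$g(y,\theta)=R^{-1}\,|b-\langle\bar u,\theta\rangle|.\tag{3.1}$$

This problem satisfies (H1).

**Theorem 3.1.**

(a) *Under* (H1) *and* (H2), $\mathbb EU\le C\omega_p(\delta)$.

(b) *For problem* (3.1), *there is an infinite pairwise i.i.d. sequence such that, for all large $n$, the empirical measure of its first $n$ terms satisfies* $\mathbb EU\ge c\,\omega_p(n^{-1/2})$.

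The second result concerns the true cost of the solutions of (1.2). Define

$$Z=\max_{\theta\in\Theta}\Big\{F(\theta)-\min_\Theta F-4\big(\hat F(\theta)-\min_\Theta\hat F\big)\Big\}.$$

Then $Z\ge0$, and every $\varepsilon$-minimizer $\hat\theta$ of (1.2) satisfies

$$F(\hat\theta)-\min_\Theta F\le Z+4\varepsilon.\tag{3.2}$$

Put $\rho_p(\delta)=\delta$ for $p\le5$ and $\rho_p(\delta)=\delta^{4/(p-1)}$ for $p\ge5$.

**Theorem 3.2.**

(a) *Under* (H1) *and* (H2), $\mathbb EZ\le C\rho_p(\delta)$.

(b) *Let $n$ be a sufficiently large power of two. There are a problem satisfying* (H1), *depending on $n$, and a pairwise i.i.d. sample of size $n$ with the following property. With probability at least $1/8$, the empirical problem has a unique minimizer $\hat\theta$, and*
$$F(\hat\theta)-\min_\Theta F\ge c\,\rho_p(n^{-1/2}).$$

*Remark* 3.1. No logarithm appears at $p=5$ in Theorem 3.2, whereas one is necessary at $p=3$ in Theorem 3.1. Neither upper bound depends on the space $\mathbf Y$.

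Finally, let each $\mathbb P_n$ be a *signed transition measure*, that is, a difference of two finite transition measures. Integrability refers to both terms. Put $F_n(\theta)=\mathbb P_ng(\cdot,\theta)$. Given numbers $r_n>0$, consider the following scalar law.

**(H3)** For each real measurable $f$ with $\|f\|_2<\infty$, almost surely $f$ is integrable for every $\mathbb P_n$ and $r_n(\mathbb P_nf-\mathbb Pf)\to0$.

**Theorem 3.3.**

(a) *If $p\le2$, then* (H1) *and* (H3) *imply $r_n\max_\Theta|F_n-F|\to0$ almost surely. In particular, when $r_n=1$, $F_n$ epi-converges to $F$ on $\Theta$ almost surely.*

(b) *Let $p\ge3$ and consider problem* (3.1). *There are signed transition measures of total mass one that satisfy* (H3) *with $r_n=1$ and for which, almost surely,*
$$\operatorname{epi-liminf}_nF_n(\theta)=-\infty\qquad\text{for every }\theta\in\Theta.$$

*Remark* 3.2. In (b), the integrand is nonnegative and bounded on $\mathbf Y\times\Theta$, and it equals its own Lipschitz approximations. The scalar assumptions (A3) and (A4) of [7] therefore hold at every $\theta$. The total variations of the measures in (b) are necessarily unbounded. The example shows the limits of a generic argument and says nothing against a particular method such as an Edgeworth expansion.

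## 4. Applications

**4.1. Pairwise independent scenarios.** Pairwise independent samples need few random bits [10], and they estimate a single expectation with the same variance as independent samples. Example 2.1 and Theorem 3.2 give their cost in optimization.

**Corollary 4.1.** *Assume* (H1) *and let $0<\varepsilon\le1/2$. For any pairwise i.i.d. sample of size*
$$n\ge C\varepsilon^{-\max\{2,(p-1)/2\}},$$
*the largest excess cost of an empirical minimizer has expectation at most $\varepsilon$. For no $p$ can the exponent be lowered uniformly over such problems and samples.*

**4.2. Linearly scrambled nets.** Let $\mathbb P$ be Lebesgue measure on $[0,1]$, and let $n=2^m\ge4$. Let $M$ be a lower triangular matrix over $\mathbb F_2$ with $m$ columns and infinitely many rows. It has ones on the diagonal and independent fair bits below it. Let $b$ be an independent sequence of fair bits. The points with binary digits $Mv+b$, $v\in\mathbb F_2^m$, form the van der Corput net under Matoušek's random linear scrambling [12].

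**Corollary 4.2.** *For this net,* (H1) *implies $\mathbb EZ\le C\rho_p(n^{-1/2})$. If $p\ge5$, there is for each $n$ a problem satisfying* (H1) *such that, with probability at least $1/2$, the minimizer of* (1.2) *is unique and has excess cost at least $c\,n^{-2/(p-1)}$.*

From six decision variables on, this rule therefore has a slower worst-case rate than ordinary Monte Carlo, although it has the same accuracy $n^{-1/2}$ for scalar integrals.

## 5. Proofs

Write $\Delta=\hat{\mathbb P}-\mathbb P$. Notation introduced inside a proof is local to it.

In Theorems 3.1(a) and 3.2(a) we may assume that $g$ is smooth in $\theta$, at the price of allowing $|g(y,0)|\le2$. Indeed, convolve $g(y,\cdot)$ with a smooth probability density supported in $\eta B$, where $\eta\le1$. Convexity and the Lipschitz constant are preserved, $U$ and $Z$ change by at most $10\eta$, and we may let $\eta\to0$ at the end.

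### Proof of Theorem 3.1(a)

*Step 1: tangent planes.* For $x\in\mathbb R^p$, let $\pi(x)$ minimize $F+\frac12|\cdot-x|^2$ on $\Theta$. This point is characterized by

$$\langle\nabla F(\pi(x)),\theta-\pi(x)\rangle\ge\langle x-\pi(x),\theta-\pi(x)\rangle,\qquad\theta\in\Theta.\tag{5.1}$$

In particular $\pi(\theta+\nabla F(\theta))=\theta$ for $\theta\in\Theta$, so $\pi(2B)=\Theta$. Adding two instances of (5.1) gives

$$|\pi(x)-\pi(z)|^2+\langle\nabla F(\pi(x))-\nabla F(\pi(z)),\pi(x)-\pi(z)\rangle\le\langle x-z,\pi(x)-\pi(z)\rangle.$$

Both terms on the left are nonnegative, so each is at most $|x-z|^2$. Define the functions of $y$

$$\ell_{z,x}=g(\cdot,\pi(z))+\langle\nabla g(\cdot,\pi(z)),\pi(x)-\pi(z)\rangle,\qquad e_{z,x}=g(\cdot,\pi(x))-\ell_{z,x}.$$

Convexity and the preceding bounds yield

$$0\le e_{z,x}\le2|x-z|,\qquad\mathbb Pe_{z,x}\le|x-z|^2,\qquad\|e_{z,x}\|_2^2\le2|x-z|^3.\tag{5.2}$$

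*Step 2: chaining.* For $j\ge0$, let $N_j$ be a maximal $2^{-j}$-separated subset of $2B$. For $x\in2B$, let $z_j(x)$ be a nearest point of $N_j$. Put

$$\ell_j(x)=\ell_{z_j(x),x},\qquad d_0(x)=\ell_0(x),\qquad d_j(x)=\ell_j(x)-\ell_{j-1}(x)\quad(j\ge1).$$

By (5.2) and the boundedness of $d_0$, we have $\|d_j(x)\|_2\le C2^{-3j/2}$.

The pair $(z_j(x),z_{j-1}(x))$ takes at most $C2^{jp}$ values. Once the pair is fixed, $d_j(x)$ depends affinely on $\pi(x)$. Hence, for each $j\ge0$, the functions $d_j(x)$ lie in a union of at most $C2^{jp}$ vector spaces $V$ of bounded functions, each of dimension at most $p+1$.

Choose a basis of such a space consisting of $L^2(\mathbb P)$-orthonormal functions $f_i$ and functions of norm zero. By (2.1), $\Delta$ vanishes almost surely on the latter. Thus, almost surely, $|\Delta f|\le M_V\|f\|_2$ for all $f\in V$, where

$$M_V^2=\sum_i(\Delta f_i)^2,\qquad\mathbb EM_V^2\le(p+1)\delta^2.$$

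At each level, bound the largest $M_V$ by $(\sum_VM_V^2)^{1/2}$. Summing over the levels, we obtain random variables $W_J$ such that

$$\sup_{x\in2B}|\Delta\ell_J(x)|\le W_J\quad\text{a.s.},\qquad\mathbb EW_J\le C\delta\sum_{j=0}^J2^{j(p-3)/2}.\tag{5.3}$$

*Step 3: the remainder.* Since $\hat{\mathbb P}$ is positive, (5.2) gives

$$\hat F(\pi(x))-F(\pi(x))\ge-W_J-4^{-J},\qquad x\in2B.$$

For the other direction, fix $\theta\in\Theta$ and put $v=\nabla\hat F(\theta)$, so that $|v|\le1$. Let $\theta'$ minimize $F-\langle v,\cdot\rangle$ on $\Theta$. By (5.1), $\theta'=\pi(x)$ for $x=\theta'+v\in2B$. Put $z=z_J(x)$ and $\kappa=\pi(z)$. Convexity and (5.1) show that

$$F(\theta')-F(\kappa)\ge\langle z-\kappa,\theta'-\kappa\rangle=\langle v+z-x,\theta'-\kappa\rangle+|\theta'-\kappa|^2\ge\langle v,\theta'-\kappa\rangle-4^{-J}.$$

Add $F(\theta)-F(\theta')\ge\langle v,\theta-\theta'\rangle$ and use the convexity of $\hat F$:

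$$F(\theta)-F(\kappa)\ge\langle v,\theta-\kappa\rangle-4^{-J}\ge\hat F(\theta)-\hat F(\kappa)-4^{-J}.$$

Since $z_J(z)=z$, we have $\hat F(\kappa)-F(\kappa)=\Delta\ell_J(z)\le W_J$. Altogether, $U\le W_J+4^{-J}$.

If $p\le2$, let $J\to\infty$ in (5.3). Otherwise take the least $J$ with $2^{-J}\le\delta^{2/(p+1)}$. In both cases $\mathbb EU\le C\omega_p(\delta)$. ∎

### Proof of Theorem 3.1(b)

For $p\le2$, take an independent sequence and apply the central limit theorem at $\theta=0$. Let now $p\ge3$. We construct perturbations of $\mathbb P$, indexed by a point $\tau$, that have a large effect on the objective at $\tau$ and a small mean square effect on any fixed integral.

Put $\alpha=(p+1)/2$. For $0<h\le1$, define

$$\varphi_h(t)=\operatorname{Re}(h-it)^{-\alpha},\qquad k_h(y,\tau)=\varphi_h(b-\langle\bar u,\tau\rangle).$$

Let $\lambda(h)=\log(1/h)$ if $p=3$, and $\lambda(h)=h^{2-\alpha}$ if $p\ge4$.

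**Lemma 5.1.** *For problem* (3.1) *with $p\ge3$, the following hold.*

(i) $|k_h|\le h^{-\alpha}$, *and* $\int_Bk_h(y,\tau)^2\,d\tau\le Ch^{1-2\alpha}$ *for every $y$.*

(ii) $\int_{\mathbb R^p}\big(\mathbb P[fk_h(\cdot,\tau)]\big)^2d\tau\le C\|f\|_2^2$ *for every real $f\in L^2(\mathbb P)$.*

(iii) $\operatorname{Cov}(k_h(\cdot,\tau),g(\cdot,\tau))\le C-c\lambda(h)$ *for every $\tau\in B$.*

*Proof.* For (i), use $|\varphi_h(t)|\le(h^2+t^2)^{-\alpha/2}$ and integrate first in $\tau_1$.

For (ii), put $\tilde f(u,s)=\int_{-R}^Rf(u,b)e^{isb}\,db$. The gamma integral for $(h-it)^{-\alpha}$ gives

$$\mathbb P[fk_h(\cdot,\tau)]=\frac1{2R\,\Gamma(\alpha)}\operatorname{Re}\int_{[0,1]^{p-1}}\int_0^\infty s^{\alpha-1}e^{-hs}\tilde f(u,s)\,e^{-i\langle s\bar u,\tau\rangle}\,ds\,du.$$

The map $(s,u)\mapsto s\bar u$ is injective, with Jacobian $s^{p-1}$. The double integral is therefore the Fourier transform of the function equal to $s^{\alpha-p}e^{-hs}\tilde f(u,s)$ at $s\bar u$ and to zero elsewhere. Since $2(\alpha-p)+p-1=0$, the squared $L^2$ norm of that function is

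$$\iint e^{-2hs}|\tilde f(u,s)|^2\,ds\,du.$$

Plancherel's theorem, first in $\mathbb R^p$ and then in $b$, proves (ii).

For (iii), fix $u$. The residual $b-\langle\bar u,\tau\rangle$ is uniform on an interval of length $2R$ that contains $[-1,1]$. Outside $[-1,1]$ we have $|\varphi_h|\le1$. A primitive of $(h-it)^{-\alpha}$ is a constant multiple of $(h-it)^{1-\alpha}$, so $\int_{-1}^1\varphi_h=O(1)$. Consequently $\mathbb Pk_h(\cdot,\tau)=O(1)$, and the covariance equals

$$\frac1{2R^2}\int_{-1}^1|t|\varphi_h(t)\,dt+O(1),$$

uniformly in $h$ and $\tau$. The substitution $w=h-it$ gives

$$\int_{-1}^1|t|\varphi_h(t)\,dt=-2\operatorname{Re}\int_h^{h-i}(w-h)w^{-\alpha}\,dw=\begin{cases}-2\log(1/h)+O(1),&\alpha=2,\\[1mm] -\dfrac{2h^{2-\alpha}}{(\alpha-1)(\alpha-2)}+O(1),&\alpha>2.\end{cases}$$

This proves (iii). ∎

The next lemma realizes such perturbations by a pairwise independent sample.

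**Lemma 5.2.** *Let $\psi_a:\mathbf Y\to[-1,1]$ and $f_a:\mathbf Y\to[0,2]$, $1\le a\le d$, be measurable. Suppose that, for some $\kappa>0$ and every $f\in L^2(\mathbb P)$,*

$$\frac1d\sum_a\psi_a^2\le\kappa,\qquad\frac1d\sum_a(\mathbb P[f\psi_a])^2\le\frac{\|f\|_2^2}{12n}.\tag{5.4}$$

*Then there is a pairwise i.i.d. sample of size $n$ whose empirical measure satisfies*

$$\mathbb E\max_a|\Delta f_a|\ge\frac1{4d}\sum_a\operatorname{Cov}(\psi_a,f_a)-d\,2^{-1/(2\kappa)}.$$

*Proof.* Take $2n$ independent points $Y_i^+,Y_i^-$ with law $\mathbb P$. We shall choose signs $\sigma_i$ and retain $Y_i=Y_i^{\sigma_i}$. Put

$$v_{ia}=\tfrac12\big(\psi_a(Y_i^+)-\psi_a(Y_i^-)\big),\qquad x_i=d^{-1/2}(v_{ia})_{a\le d}\in\mathbb R^d.$$

Then $|x_i|^2\le\kappa$. For a unit vector $w$, the adjoint form of the second inequality in (5.4) gives

$$\mathbb E\langle x_i,w\rangle^2\le\Big\|d^{-1/2}\sum_aw_a\psi_a\Big\|_2^2\le\frac1{12n}.$$

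By Proposition A.2, the event $\mathcal G=\{\|\sum_ix_ix_i^\top\|\le1/2\}$ fails with probability at most $d\,2^{-1/(2\kappa)}$.

Let $A$ be the Gram matrix $(\langle x_i,x_j\rangle)$ with its diagonal replaced by zero. On $\mathcal G$, it is a difference of two positive semidefinite matrices of norm at most $1/2$. Hence $\|A\|\le1/2$. Let $S$ have entries $\sin(\pi A_{ij}/2)$. The operator norm is submultiplicative for the entrywise product, so the sine series gives $\|S\|\le\sinh(\pi/4)<1$. Thus $I-S$ is a correlation matrix.

Take a uniform index $a$, a fair sign $\eta$, and a fair coin, independent of each other and of the points. Off $\mathcal G$, let the $\sigma_i$ be independent fair signs. On $\mathcal G$, let the coin select one of two rules.

1. Draw the $\sigma_i$ independently, with means $\eta v_{ia}$.
2. Let the $\sigma_i$ be the signs of a centered Gaussian vector with covariance $I-S$.

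Condition on the points. Under both rules the signs have mean zero. For $i\ne j$, the mean of $\sigma_i\sigma_j$ is $A_{ij}$ under rule 1, and $\frac2\pi\arcsin(-S_{ij})=-A_{ij}$ under rule 2. Each pair $(\sigma_i,\sigma_j)$ is therefore uniform and independent of the points. It follows that the $Y_i$ are pairwise i.i.d.

Let $\mathcal H$ be the event that rule 1 is used. We have

$$f_a(Y_i)=\tfrac12\big(f_a(Y_i^+)+f_a(Y_i^-)\big)+\tfrac12\sigma_i\big(f_a(Y_i^+)-f_a(Y_i^-)\big).$$

After multiplication by $\eta1_{\mathcal H}$, the terms without $\sigma_i$ have mean zero. Hence

$$\mathbb E\max_{a'}|\Delta f_{a'}|\ge\mathbb E[\eta1_{\mathcal H}\Delta f_a]=\frac12\,\mathbb E\Big[1_{\mathcal G}\,\frac1n\sum_iv_{ia}\,\frac{f_a(Y_i^+)-f_a(Y_i^-)}2\Big].$$

Each summand is bounded by one in absolute value, and its mean given $a$ is $\frac12\operatorname{Cov}(\psi_a,f_a)$. Removing $1_{\mathcal G}$ proves the lemma. ∎

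To prove the theorem, put $h=n^{-1/(p+1)}$, so that $h^{-\alpha}=n^{1/2}$. Cut the cube $[-p^{-1/2},p^{-1/2}]^p\subset B$ into $d=n^p$ congruent cubes, with centers $\tau_a$. Let $f_a=g(\cdot,\tau_a)$, and let $\psi_a$ be the average of $-\gamma n^{-1/2}k_h(\cdot,\tau)$ over the $a$th cube.

By Lemma 5.1(i), (ii) and Jensen's inequality, a small enough $\gamma=\gamma(p)\in(0,1]$ ensures $|\psi_a|\le1$ and (5.4), with $\kappa=Ch$. By Lemma 5.1(iii) and the Lipschitz property of $g$,

$$\operatorname{Cov}(\psi_a,f_a)\ge\gamma n^{-1/2}(c\lambda(h)-C)-C/n.$$

The term $d\,2^{-1/(2\kappa)}$ decreases faster than any power of $n$, and $n^{-1/2}\lambda(h)$ has order $\omega_p(n^{-1/2})$. For every large $n$, Lemma 5.2 thus provides a sample with $\mathbb EU\ge c\,\omega_p(n^{-1/2})$.

Finally, concatenate independent such samples of sizes $1,2,4,\dots$, using independent points for the small sizes. The resulting sequence is pairwise i.i.d. Its first $n$ terms contain a complete block of size $m>n/4$. The centered sum over the other terms is independent of this block. Conditioning on the block and using Jensen's inequality gives

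$$n\,\mathbb EU\ge c\,m\,\omega_p(m^{-1/2}),$$

which proves the assertion. ∎

### Proof of Theorem 3.2(a)

We may assume $p\ge5$. A problem of lower dimension is embedded in $\mathbb R^5$ by using $\Theta\times\{0\}$ and letting $g$ ignore the new coordinates.

*Step 1: reduction to one level set.* Let $\theta^*$ minimize $F$ on $\Theta$. Put $\zeta(y)=\nabla g(y,\theta^*)-\nabla F(\theta^*)$ and

$$D(y,\theta)=g(y,\theta)-g(y,\theta^*)-\langle\zeta(y),\theta-\theta^*\rangle+2\operatorname{dist}(\theta,\Theta).$$

This function is convex and 5-Lipschitz in $\theta$, and it vanishes at $\theta^*$. By convexity and the optimality of $\theta^*$,

$$D(y,\theta)\ge\langle\nabla F(\theta^*),\theta-\theta^*\rangle+2\operatorname{dist}(\theta,\Theta)\ge\operatorname{dist}(\theta,\Theta).\tag{5.5}$$

Let $G(\theta)=\mathbb PD(\cdot,\theta)$ and $\hat G(\theta)=\hat{\mathbb P}D(\cdot,\theta)$. On $\Theta$ we have $G=F-\min_\Theta F$ and $\hat G\le\hat F-\min_\Theta\hat F+2|\hat{\mathbb P}\zeta|$. Therefore

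$$Z\le Z'+8|\hat{\mathbb P}\zeta|,\qquad Z'=\max_\Theta(G-4\hat G).$$

Applying (2.1) to the coordinates of $\nabla g(\cdot,\theta^*)$ gives $\mathbb E|\hat{\mathbb P}\zeta|\le\delta$.

For $0<\varepsilon\le2$, let $\mathcal A_\varepsilon$ be the event that $|\hat G-G|\ge\varepsilon/2$ somewhere on $\{G=\varepsilon\}$. We shall prove

$$\mu(\mathcal A_\varepsilon)\le C\delta^2\varepsilon^{-(p-1)/2}.\tag{5.6}$$

This suffices. If $Z'>t>0$, some $\theta\in\Theta$ has $t<G(\theta)\le2$ and $\hat G(\theta)<G(\theta)/4$. Choose $\varepsilon=2^kt$, $k\ge0$, with $\varepsilon\le G(\theta)<2\varepsilon$. The segment $[\theta^*,\theta]$ meets $\{G=\varepsilon\}$, and $\hat G<\varepsilon/2$ on the whole segment. Thus $\mathcal A_\varepsilon$ occurs. Summing (5.6) over $k$ gives

$$\mu(Z'>t)\le\min\{1,\,C\delta^2t^{-(p-1)/2}\},$$

and integration in $t$ gives $\mathbb EZ'\le C\delta^{4/(p-1)}$.

*Step 2: barrier coordinates.* Fix $\varepsilon$, and put $K=\{G\le\varepsilon\}$ and $K^+=K+\varepsilon B$. These are convex bodies, and $\partial K=\{G=\varepsilon\}$. By (5.5), $K\subset3B$ and $K^+\subset5B$. On $K^+$,

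$$0\le G\le6\varepsilon,\qquad0\le D(y,\cdot)\le30.\tag{5.7}$$

Let $\beta$ be the barrier for $K^+$ given by Proposition A.1(a), with parameter $\vartheta=\vartheta(p)$. Let $\pi(x)$ minimize $\varepsilon\beta+\frac12|\cdot-x|^2$. The map $\pi:\mathbb R^p\to\operatorname{int}K^+$ is deterministic, and it is the inverse of $\theta\mapsto\theta+\varepsilon\nabla\beta(\theta)$. Its derivative

$$\pi'(x)=\big(I+\varepsilon\nabla^2\beta(\pi(x))\big)^{-1}$$

is symmetric, with eigenvalues in $(0,1]$.

Fix a smooth compactly supported $\chi:\mathbb R^p\to[0,1]$, depending only on $p$ and equal to one on $(5+\vartheta)B$. Define the random Lipschitz function

$$w=\chi\cdot\big((\hat G-G)\circ\pi\big).$$

*Step 3: the expected energy is small.* We claim that

$$\mathbb E\int|\nabla w|^2\le C\delta^2\varepsilon.\tag{5.8}$$

Let $f$ be smooth, nonnegative, convex, and 5-Lipschitz, with $f\le35$ on $K^+$. Put $u=f\circ\pi$ and $V=(\nabla f)\circ\pi$. Then $\nabla u=\pi'V$, so

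$$|\nabla u|^2\le\langle V,\nabla u\rangle,\qquad\operatorname{div}V=\operatorname{tr}\big((\nabla^2f\circ\pi)\,\pi'\big)\ge0.$$

Integrating by parts and using $u\ge0$, we get

$$\int\chi^2|\nabla u|^2\le-\int u\operatorname{div}(\chi^2V)\le10\int u\,|\nabla\chi|.$$

Since also $u^2\le35u$, it follows that

$$\int|\nabla(\chi u)|^2\le C\int_{\operatorname{supp}\chi}u.\tag{5.9}$$

By mollification and lower semicontinuity of the Dirichlet integral, (5.9) holds for $u_y=D(y,\pi(\cdot))$.

At each frequency, the Fourier transform of $w$ is the $\Delta$-integral of the Fourier transform of $\chi u_y$, which is a bounded measurable function of $y$. Apply (2.1) to its real and imaginary parts. Plancherel's theorem and (5.9) then give

$$\mathbb E\int|\nabla w|^2\le\delta^2\int_{\mathbf Y}\int|\nabla(\chi u_y)|^2\,dx\,\mathbb P(dy)\le C\delta^2\int_{\operatorname{supp}\chi}G\circ\pi.$$

Now (5.8) follows from (5.7).

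*Step 4: one bad point forces a bad cylinder.* Suppose that $\mathcal A_\varepsilon$ occurs. Let $m=\max_{\partial K}|\hat G-G|\ge\varepsilon/2$ be attained at $\theta_0$. By convexity, $\hat G\le\varepsilon+m$ on $K$. Hence $0\le\hat G\le13m$ and $0\le G\le12m$ on $K^+$.

The function $\Psi=\beta+|\cdot|^2/(2\varepsilon)$ is self-concordant. Let

$$\mathcal E=\{v:\ \langle\nabla^2\Psi(\theta_0)v,v\rangle\le1\}.$$

By Proposition A.1(b), $\theta_0\pm v\in K^+$ for $v\in\mathcal E$. A convex function $f:K^+\to[0,M]$ therefore satisfies $|f(\theta_0+tv)-f(\theta_0)|\le tM$ for $0\le t\le1$. Applying this to $G$ and $\hat G$ gives

$$|\hat G-G|\ge m/2\ge\varepsilon/4\qquad\text{on }\theta_0+\tfrac1{50}\mathcal E.\tag{5.10}$$

Let $\nu$ be an outer unit normal to $K$ at $\theta_0$. Every $v\in\mathcal E$ satisfies

$$|v|\le\sqrt\varepsilon,\qquad|\langle\nu,v\rangle|\le\varepsilon.\tag{5.11}$$

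The first bound follows from $\nabla^2\Psi\succeq I/\varepsilon$, and the second from $\theta_0\pm v\in K^+$.

Put $x_0=\theta_0+\varepsilon\nabla\beta(\theta_0)$. Since $\theta_0+\varepsilon B\subset K^+$, Proposition A.1(a) gives $\varepsilon|\nabla\beta(\theta_0)|\le\vartheta$. Thus $|x_0|\le3+\vartheta$, and $\chi=1$ on the cylinder

$$T=\big\{x_0+t\nu+z:\ |t|\le\tfrac1{102},\ z\perp\nu,\ |z|\le\tfrac{\sqrt\varepsilon}{102}\big\}.$$

For $x\in T$, the point $\pi(x)$ minimizes $\Psi-\langle x,\cdot\rangle/\varepsilon$. The gradient of this function at $\theta_0$ is $(x_0-x)/\varepsilon$. By (5.11), its Newton decrement there is

$$\max_{v\in\mathcal E}\langle x_0-x,v\rangle/\varepsilon\le1/51.$$

Proposition A.1(b) gives $\pi(x)\in\theta_0+\frac1{50}\mathcal E$. By (5.10), $|w|\ge\varepsilon/4$ on $T$.

*Step 5: conclusion.* Consider a hyperplane orthogonal to $\nu$ that meets $T$. Its intersection with $T$ has $(p-1)$-dimensional volume $c\,\varepsilon^{(p-1)/2}$. By Sobolev's inequality in $\mathbb R^{p-1}$, with exponent $2(p-1)/(p-3)$, the Dirichlet integral of $w$ on this hyperplane is at least

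$$c\,\varepsilon^2\big(\varepsilon^{(p-1)/2}\big)^{(p-3)/(p-1)}=c\,\varepsilon^{(p+1)/2}.$$

Integrating over $|t|\le1/102$ shows that $\int|\nabla w|^2\ge c\,\varepsilon^{(p+1)/2}$ on $\mathcal A_\varepsilon$. Markov's inequality and (5.8) prove (5.6). ∎

### Proof of Theorem 3.2(b)

Take $\Theta=B$. For $p\le5$, use independent fair signs and $g(y,\theta)=\frac12(y+n^{-1/2})\theta_1$. By the central limit theorem, the sample mean is below $-n^{-1/2}$ with probability exceeding $1/8$ for large $n$. The unique empirical minimizer is then $(1,0,\dots,0)$, whose excess cost is $n^{-1/2}$.

Let now $p\ge5$ and $n=2^m$, and let $\mathbb P$ be uniform on $\mathbb F_2^m$. By a packing argument, for some $\varepsilon=c\,n^{-2/(p-1)}\le1$ there are unit vectors $u_j$, $j\in\mathbb F_2^m\setminus\{0\}$, at mutual distances at least $2\sqrt{2\varepsilon}$. Put

$$q_j(\theta)=(\langle u_j,\theta\rangle-1+\varepsilon)_+.$$

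If $\theta\in B$ and $q_j(\theta)>0$, then $|\theta-u_j|<\sqrt{2\varepsilon}$. So at most one $q_j$ is nonzero at each point of $B$. Define

$$g_m(y,\theta)=\frac12\max_{j\ne0}\big\{1_{\{j\cdot y=1\}}\,q_j(\theta)\big\}-\frac1{2n}\sum_{j\ne0}(-1)^{j\cdot y}\langle u_j,\theta\rangle.\tag{5.12}$$

Assumption (H1) holds. On $B$ we have $F=\frac14\sum_jq_j$, whose minimum is zero.

Suppose that $\hat{\mathbb P}$ is uniform on a hyperplane $\{y:J\cdot y=0\}$, with $J\ne0$. Every other nonzero linear form is balanced on this hyperplane. Hence, on $B$,

$$\hat F=\frac14\sum_{j\ne0,J}q_j-\frac1{2n}\langle u_J,\cdot\rangle.$$

Its unique minimizer is $u_J$, and $F(u_J)=\varepsilon/4$.

Use the sample $Y_v=Av+b$, $v\in\mathbb F_2^m$, where the $m\times m$ matrix $A$ and the vector $b$ are independent and uniform. It is pairwise i.i.d., because $(Av+b,\,A(v-v'))$ is uniform for $v\ne v'$. The matrix $A$ has rank $m-1$ with probability

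$$(1-2^{-m})\prod_{i=2}^m(1-2^{-i})\ge\frac14.$$

Given such an $A$, the vector $b$ lies in its range with probability $1/2$. The empirical measure is then uniform on a hyperplane through zero. ∎

### Proof of Theorem 3.3

(a) Let $H$ be the Sobolev space $H^{5/4}(\mathbb R^p)$. Since $p\le2$, it embeds continuously in the bounded continuous functions. Fix a smooth compactly supported $\chi$ equal to one on $B$. We first show that $a(y)=\chi\,g(y,\cdot)$ is bounded in $H$.

Let $f$ be smooth, convex, and 1-Lipschitz, with $|f(0)|\le2$. The norm of $\nabla^2f$ is at most its trace, whose integral over a fixed ball is bounded by the divergence theorem. Thus $V=\nabla(\chi f)$ has fixed compact support and satisfies $\|V\|_{L^\infty}+\|\nabla V\|_{L^1}\le C$. It follows that

$$\|V(\cdot+t)-V\|_{L^2}^2\le C\min\{|t|,1\}.$$

Integration against $|t|^{-p-1/2}\,dt$ bounds $V$ in $H^{1/4}$, so $\|\chi f\|_H\le C$. Mollification and weak compactness give $\|a(y)\|_H\le C$. The map $a$ is measurable, since $H$ is separable and the integrals of $a(y)$ against test functions are measurable.

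Let $a_k(y)$ be the coordinates of $a(y)$ in an orthonormal basis. On a separate probability space, take independent standard Gaussian variables $\gamma=(\gamma_k)$. Put $f_\gamma(y)=\sum_k\gamma_ka_k(y)$ where the series converges, and $f_\gamma(y)=0$ elsewhere.

For any finite signed measure $Q$, the series converges in $L^2$ of the product of $|Q|$ and the law of $\gamma$. Hence $f_\gamma\in L^2(|Q|)$ for almost every $\gamma$, and $Qf_\gamma$ is a centered Gaussian variable with variance $\|Qa\|_H^2$.

In particular, (H3) applies to almost every $f_\gamma$. By Fubini's theorem, for almost every $\xi$ we have $r_n(\mathbb P_n-\mathbb P)f_\gamma\to0$ for almost every $\gamma$. Centered Gaussian variables that tend to zero have variances tending to zero. Therefore, almost surely,

$$r_n\max_\Theta|F_n-F|\le C\,r_n\|(\mathbb P_n-\mathbb P)a\|_H\to0.$$

(b) Let $\tau_n$ be independent and uniform on $B$. Put $h_n=e^{-n^2}$ and

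$$\mathbb P_n(dy)=\Big[1+\frac1n\big(k_{h_n}(y,\tau_n)-\mathbb Pk_{h_n}(\cdot,\tau_n)\big)\Big]\mathbb P(dy).$$

Each $\mathbb P_n$ has a bounded density and total mass one. Lemma 5.1(ii), applied to $f-\mathbb Pf$, gives

$$\mathbb E(\mathbb P_nf-\mathbb Pf)^2\le C\|f\|_2^2/n^2.$$

These bounds are summable, so (H3) holds with $r_n=1$.

On the other hand, $\lambda(h_n)\ge n^2/2$, and Lemma 5.1(iii) gives $F_n(\tau_n)\le C-cn$. Almost surely, $(\tau_n)$ visits every nonempty relatively open subset of $B$ infinitely often. On each such set, the infimum of $F_n$ then has lower limit $-\infty$. This is the assertion. ∎

### Proof of Corollary 4.2

Condition on the first $m$ rows of $M$ and the first $m$ entries of $b$. Each dyadic interval of length $1/n$ then contains one point. The later digits of any two distinct points are independent fair bits. So the points are conditionally pairwise independent, and each is uniform on its interval. The rule is conditionally unbiased, with variance at most $\|f\|_2^2/n$, and Theorem 3.2(a) applies.

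For the lower bound, apply the integrand $g_{m+1}$ of (5.12), built with $2n$ in place of $n$, to the first $m+1$ binary digits of $y$. The first $m+1$ rows of $M$ form a matrix of rank $m$. The corresponding digits of the $n$ points therefore fill an affine hyperplane of $\mathbb F_2^{m+1}$, which contains zero with probability $1/2$. The computation following (5.12) completes the proof. ∎

## Appendix A. Facts about barriers and random matrices

Let $K\subset\mathbb R^p$ be a compact convex set with nonempty interior. We call a $C^3$ function $f$ on $\operatorname{int}K$ *self-concordant* if it has positive definite Hessian, tends to $+\infty$ at $\partial K$, and satisfies

$$|f'''(\theta)[v,v,v]|\le2\|v\|_\theta^3,\qquad\text{where }\|v\|_\theta^2=\langle\nabla^2f(\theta)v,v\rangle.$$

Adding a convex quadratic or an affine function preserves this property. The *Newton decrement* of $f$ at $\theta$ is $\max\{\langle\nabla f(\theta),v\rangle:\|v\|_\theta\le1\}$. The following statements are taken from [15, Theorem 2.5.1] and [14, Theorems 4.1.5, 4.1.13, and 4.2.4].

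**Proposition A.1.**

(a) *There is a constant $\vartheta$, depending only on $p$, such that every such $K$ admits a self-concordant function $\beta$ with $\langle\nabla\beta(\theta),\theta'-\theta\rangle\le\vartheta$ for all $\theta\in\operatorname{int}K$ and $\theta'\in K$.*

(b) *Let $f$ be self-concordant and $\theta\in\operatorname{int}K$. Then $\theta+v\in K$ whenever $\|v\|_\theta\le1$. If the Newton decrement $\lambda$ at $\theta$ is less than one, the minimizer $\bar\theta$ of $f$ satisfies $\|\bar\theta-\theta\|_\theta\le\lambda/(1-\lambda)$.*

We use the following consequence of the matrix Chernoff inequality [18, Theorem 1.1].

**Proposition A.2.** *Let $X_1,\dots,X_n$ be independent positive semidefinite $d\times d$ random matrices, with $\|X_i\|\le\kappa$ almost surely and $\|\sum_i\mathbb EX_i\|\le m$. For $t\ge em$, the probability that $\|\sum_iX_i\|\ge t$ is at most $d\,(em/t)^{t/\kappa}$.*
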